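\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\X}{\mathcal{X}_{\psi}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A strong Szeg\H{o} theorem for the affine ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number of points that the affine ensemble of an admissible wavelet $\psi$ places in a large hyperbolic disc. For every $\psi$, the variance is asymptotic to an explicit multiple of the area, and the difference converges to an explicit limit $b_\psi\in(0,\infty]$. This sharpens a theorem of Abreu, Balazs and Jak\v{s}i\'c, and corrects its constant for kernels without rotation invariance. We then show that the whole cumulant generating function has a two-term expansion if and only if $b_\psi<\infty$, which is the case whenever $\int|t||\psi(t)|^2dt<\infty$. Under the condition $b_\psi<\infty$ we obtain large deviation probabilities up to a factor $1+o(1)$. We also find the exponential rate of the hole probability for every $\psi$. For the hyperbolic Landau levels the second term of the expansion is evaluated in closed form.
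\end{abstract}

\maketitle

\section{Introduction}

For a determinantal point process (DPP) with a Hermitian kernel, the number of points in a bounded set is distributed as a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the kernel restricted to the set. If the process is rotation invariant and the set is a centred disc, these eigenvalues are one-dimensional integrals and the counting statistic can be analysed in great detail. Without rotation invariance there is usually no formula for them.

This paper concerns the \emph{affine ensemble} $\X$ of Abreu, Balazs and Jak\v{s}i\'c \cite{ABJ}. It is the DPP on the upper half-plane $\Cp$ whose kernel reproduces the range of the wavelet transform with an admissible wavelet $\psi$. It is invariant under the $ax+b$ group, but under hyperbolic rotations only for special $\psi$. Let $N_R$ be its number of points in the disc $D_R$ of centre $i$ and pseudohyperbolic radius $R$, which has area $|D_R|=4\pi R^2/(1-R^2)$. The main theorem of \cite{ABJ} states that $\mathbb{V}[N_R]\sim c_\psi/(1-R^2)$ as $R\to1^-$, and gives an integral formula for $c_\psi$.

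We go from one term to two, and from the variance to the cumulant generating function. The leading terms depend on $\psi$ only through
\begin{equation}\label{gamma}
\gamma(\xi)=\frac{2\pi}{C_\psi}\int_\xi^\infty|\widehat\psi(\eta)|^2\frac{d\eta}{\eta},
\qquad
C_\psi=2\pi\int_0^\infty|\widehat\psi(\eta)|^2\frac{d\eta}{\eta}.
\end{equation}
Theorem \ref{thm:var} shows that, for every admissible $\psi$,
\[
\mathbb{V}[N_R]\sim\sigma_\psi|D_R|,\qquad \mathbb{V}[N_R]-\sigma_\psi|D_R|\to b_\psi\in(0,\infty],
\]
where $\sigma_\psi=\frac1{2\pi}\int_0^\infty\gamma(1-\gamma)\,d\xi$ and $b_\psi$ is an explicit integral. A consequence is that the formula for $c_\psi$ in \cite{ABJ} does not hold for all $\psi$ (Remark \ref{rem:ABJ}). Our main result, Theorem \ref{thm:szego}, is the expansion
\begin{equation}\label{main}
\begin{gathered}
\log\mathbb{E}\,e^{\theta N_R}=\Lambda_\psi(\theta)|D_R|+\Xi_\psi(\theta)+o(1),\\
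\Lambda_\psi(\theta)=\frac1{2\pi}\int_0^\infty\log\bigl(1+(e^\theta-1)\gamma(\xi)\bigr)\,d\xi .
\end{gathered}
\end{equation}
It holds locally uniformly in the strip $|\operatorname{Im}\theta|<\pi$ if $b_\psi<\infty$. If $b_\psi=\infty$, it fails at every real $\theta\neq0$. So the variance alone decides whether there is a finite second term, much as in Ibragimov's form of the strong Szeg\H{o} theorem \cite{Ibr}. The condition $\int|t||\psi(t)|^2dt<\infty$ is enough for $b_\psi<\infty$. When \eqref{main} holds, it gives two terms for every cumulant, and large deviation probabilities up to a factor $1+o(1)$.

The leading term in \eqref{main} needs only admissibility. For real $\theta$ it is also a lower bound, on every bounded set. This lets us reach the endpoint $\theta=-\infty$ and find the exponential rate of the hole probability (Theorem \ref{thm:exp}).

The closest earlier results deal with processes invariant under all hyperbolic motions. Peres and Vir\'ag \cite{PV} found the law of $N_R$, its variance and the hole probability for the Bergman kernel. Demni and Lazag \cite{DL} obtained the leading term of the variance in all hyperbolic Landau levels. Fenzl and Lambert \cite{FL} proved expansions of the type \eqref{main}, with precise deviations, for a class of rotation invariant DPPs which includes the weighted Bergman ensembles. Their method uses the explicit eigenvalues. Ai, Fang and Hou \cite{AFH} proved a large deviation principle and a strong Szeg\H{o} expansion for the Peres--Vir\'ag process in long horizontal windows. Lower bounds for the variance of isometry invariant processes in balls are in \cite{BB,Lazag}. For general wavelets, the eigenvalues of the relevant localization operators were estimated in \cite{Nowak,DFN}, and Schroth \cite{Schroth} showed that non-unimodularity prevents their usual accumulation at $1$. To our knowledge, neither \eqref{main} nor the rate of the hole probability was known for affine ensembles without rotation invariance.

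Our proofs for general $\psi$ do not compute any eigenvalue. In the cyclic integral for the trace of a power we single out the lowest point, a device in the tradition of Kac \cite{Kac} and Spitzer \cite{Spitzer}. This compares the part of a set lying above a given point with the full half-plane above that point, where the localization operator is the Fourier multiplier $\gamma$. The second term then comes from the horodisc to which the rescaled discs increase.

Section 2 collects what we need about localization operators and hyperbolic discs. The three theorems are stated and proved in Section 3. Section 4 treats the Maass--Landau levels, where $\Xi_\psi$, which in general is given by an integral, has a closed form. Two computations are left to the appendix.

\section{Background}

\subsection{The wavelet transform and localization operators}

We use the unitary Fourier transform $\widehat f(\xi)=(2\pi)^{-1/2}\int f(t)e^{-it\xi}dt$, and identify $H^2(\Cp)$ with the space of $f\in L^2(\R)$ such that $\widehat f=0$ on $(-\infty,0)$. The half-plane is a group under
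\[
(x+is)\cdot(u+iv)=x+su+isv,
\]
with identity $i$ and left Haar measure $d\mu=s^{-2}dx\,ds$. We write $|A|=\mu(A)$. All sets are Borel, and \emph{bounded} means relatively compact in $\Cp$. The group acts on $H^2(\Cp)$ by $\pi(x+is)f(t)=s^{-1/2}f((t-x)/s)$.

Throughout, $\psi\in H^2(\Cp)$ is \emph{admissible}: $\|\psi\|_2=1$ and $C_\psi<\infty$. The wavelet transform is
\begin{equation}\label{W}
W_\psi f(x+is)=\langle f,\pi(x+is)\psi\rangle
=s^{1/2}\int_0^\infty\widehat f(\xi)\overline{\widehat\psi(s\xi)}e^{ix\xi}d\xi .
\end{equation}
By Plancherel's theorem,
\begin{equation}\label{slice}
\int_\R|W_\psi f(x+is)|^2dx=2\pi s\int_0^\infty|\widehat f(\xi)|^2|\widehat\psi(s\xi)|^2d\xi ,
\end{equation}
so $C_\psi^{-1/2}W_\psi$ is an isometry into $L^2(\Cp,\mu)$. The \emph{localization operator} of $A\subset\Cp$ is $T_A=C_\psi^{-1}W_\psi^*1_AW_\psi$. It satisfies $0\le T_A\le I$ and $\tr T_A=|A|/C_\psi$, as well as
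\begin{equation}\label{cov}
\langle T_Af,f\rangle=\frac1{C_\psi}\int_A|W_\psi f|^2d\mu,\qquad
\pi(z)^*T_A\pi(z)=T_{z^{-1}A}.
\end{equation}
If $1_{A_n}\to1_A$ pointwise, then $T_{A_n}\to T_A$ strongly, by dominated convergence.

A special role is played by
\[
U=\{u+iv:\ v>1\}.
\]
Integrating \eqref{slice} over $s>1$ shows that $T_U$ is the Fourier multiplier with the symbol $\gamma$ of \eqref{gamma}. This is a familiar property of symbols depending only on the scale (see for instance \cite{Hutnik}). The function $\gamma$ is absolutely continuous and nonincreasing, with $\gamma(0)=1$, $\gamma(\infty)=0$ and $\int_0^\infty\gamma=2\pi/C_\psi$.

The regularity needed for a second term will be measured by
\[
J(f)=\int_U|W_\psi f(u+iv)|^2\,|u|\,\kappa(v)\,d\mu,
\qquad \kappa(v)=2\log\frac{\sqrt v+1}{\sqrt v-1}.
\]
The following lemma is proved in the appendix. Functions in $C^1[0,1]$ may take complex values.

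\begin{lemma}\label{lem:reg}
Let $\psi$ be admissible.
\begin{enumerate}
\item[(a)] For $\Phi\in C^1[0,1]$ and $f=\Phi(T_U)\psi$,
\[
\int_U|W_\psi f(u+iv)|^2\sqrt v\,d\mu\le C_\psi\|\Phi\|_\infty^2 .
\]
\item[(b)] Suppose that $J(\Phi_0(T_U)\psi)<\infty$ for one $\Phi_0\in C^1[0,1]$ without zeros. Then there is $c<\infty$ such that $J(\Phi(T_U)\psi)\le c\|\Phi\|_{C^1}^2$ for all $\Phi\in C^1[0,1]$.
\item[(c)] If $\int_\R|t||\psi(t)|^2dt<\infty$, then $J(\psi)<\infty$. If $\widehat\psi=1_{[1,2]}$, then $J(\psi)=\infty$.
\end{enumerate}
\end{lemma}

\subsection{Hyperbolic discs and right translations}

For $0<R<1$ put $a=(1+R^2)/(1-R^2)$. Then
\[
D_R=\Bigl\{z:\Bigl|\frac{z-i}{z+i}\Bigr|<R\Bigr\}=\{x+is:\ x^2+s^2+1<2as\}.
\]
The dilation $z\mapsto z/a$ is a left translation, and it maps $D_R$ onto
\[
H_\delta=\{x+is:\ x^2+s^2+\delta<2s\},\qquad\delta=a^{-2}.
\]
Hence $|D_R|=|H_\delta|$, and $T_{D_R}$ is unitarily equivalent to $T_{H_\delta}$. As $R\to1^-$ we have $\delta\to0$, and $H_\delta$ increases to the horodisc $H_0$.

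For $\Omega\subset\Cp$, $z\in\Cp$ and $w\in U$, define
\[
\Omega_z=U\cap z^{-1}\Omega,\qquad \E_\Omega(w)=|\{z\in\Omega:\ z\cdot w\notin\Omega\}| .
\]
By Tonelli's theorem, for measurable $F\ge0$,
\begin{equation}\label{tonelli}
\int_\Omega\Bigl(\int_{U\setminus\Omega_z}F\,d\mu\Bigr)d\mu(z)=\int_UF\,\E_\Omega\,d\mu .
\end{equation}
We abbreviate $\E_{H_\delta}$ to $\E_\delta$. Although $|H_\delta|\to\infty$, this quantity has a finite limit.

\begin{lemma}\label{lem:geo}
Let $w=u+iv\in U$. Then
\begin{equation}\label{E0}
\lim_{\delta\to0}\E_\delta(w)=\E_0(w)=\int_\R\log_+\frac{(p+u)^2+v^2}{v(1+p^2)}\,dp>0 .
\end{equation}
Moreover, with an absolute constant $c$ and for all $0\le\delta<1$,
\begin{equation}\label{Ebounds}
\E_\delta(w)\le8\sqrt v+c|u|\kappa(v),\qquad \E_0(w)\ge|u|\kappa(v)-2\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(s)=(2s-s^2-\delta)_+^{1/2}\le\sqrt{2s}$. The section at height $s$ of the set $\{z\in H_\delta:z\cdot w\notin H_\delta\}$ is
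\[
S_s=\{x:\ |x|<\ell(s),\ |x+su|\ge\ell(sv)\}.
\]
Its length is at most $\sqrt{8s}$. Suppose that $s\le1/(2v)$ and $\ell(s)>0$. Then
\[
\ell(sv)^2-\ell(s)^2=s(v-1)\bigl(2-s(v+1)\bigr)\ge s(v-1),
\]
so $\ell(sv)-\ell(s)\ge(v-1)\sqrt{s/(8v)}$. For such $s$, therefore, $S_s$ has length at most $s|u|$, and it is empty if $su^2\le(v-1)^2/(8v)$.

It follows that our sets all lie in $H_0\cap\{s>s_0\}$, for some $s_0>0$ depending only on $w$. This set has finite measure, and dominated convergence gives $\E_\delta(w)\to\E_0(w)$. Next integrate the bounds on $S_s$ against $s^{-2}ds$. The range $s>1/(2v)$ contributes at most $8\sqrt v$. The other range contributes nothing if $u=0$, and otherwise we substitute $s=8y/u^2$. We get
\[
\E_\delta(w)\le8\sqrt v+|u|\int_{(v-1)^2/(64v)}^\infty\min(\sqrt y,y)\frac{dy}{y^2}.
\]
The last integral is $O(\log\frac1{v-1})$ as $v\to1$ and $O(v^{-1/2})$ as $v\to\infty$, so it is at most $c\kappa(v)$.

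Now use the coordinates $p=x/s$ and $s$, in which $d\mu=dp\,ds/s$. The conditions $z\in H_0$ and $z\cdot w\in H_0$ read $s<2/(1+p^2)$ and $s<2v/((p+u)^2+v^2)$. This gives the integral in \eqref{E0}, whose integrand is positive at $p=0$. Since $\int_\R\log(1+p^{-2})dp=2\pi$, for $u\ne0$ we have
\begin{align*}
\E_0(w)+2\pi&\ge\int_\R\log_+\frac{(p+u)^2}{vp^2}\,dp
=|u|\int_{|y|>\sqrt v}\frac{\log(y^2/v)}{(y-1)^2}\,dy\\
&=|u|\int_{\sqrt v}^\infty\frac{4\,dy}{y^2-1}=|u|\kappa(v).
\end{align*}
Here we substituted $y=1+u/p$ and integrated by parts.
\end{proof}

\section{Counting statistics of the affine ensemble}

\subsection{The ensemble and a trace formula}

\begin{definition}[\cite{ABJ}]
The affine ensemble $\X$ is the DPP on $(\Cp,\mu)$ with the projection kernel
\[
k_\psi(z,w)=C_\psi^{-1}\langle\pi(w)\psi,\pi(z)\psi\rangle .
\]
\end{definition}

In \cite{ABJ} the kernel is rescaled to equal $1$ on the diagonal. The rescaled kernel is a projection kernel for the measure $\mu/C_\psi$, and with that measure it defines the same process.

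Let $\Omega$ be bounded. The restriction of $k_\psi$ to $\Omega$ has the same nonzero eigenvalues $\lambda_j$ as $T_\Omega$. By \cite[Theorem 4.5.3]{HKPV}, $\X(\Omega)$ is distributed as a sum of independent Bernoulli variables with parameters $\lambda_j$. We write $N_R=\X(D_R)$. It has the same law as $\X(H_\delta)$.

\begin{proposition}\label{prop:trace}
Let $\Omega$ be bounded and let $f\in C^1[0,1]$ satisfy $f(0)=0$. Then
\begin{multline}\label{trace}
\tr f(T_\Omega)=\frac{|\Omega|}{2\pi}\int_0^\infty f(\gamma(\xi))\,d\xi\\
+\frac1{C_\psi}\int_\Omega\bigl\langle\bigl(f'(T_{\Omega_z})-f'(T_U)\bigr)\psi,\psi\bigr\rangle\,d\mu(z).
\end{multline}
\end{proposition}

\begin{proof}
For $n\ge1$,
\[
\tr T_\Omega^n=\int_{\Omega^n}k_\psi(z_1,z_2)k_\psi(z_2,z_3)\cdots k_\psi(z_n,z_1)\,d\mu^{\otimes n}.
\]
The integrand is bounded and invariant under cyclic permutations. Outside a null set, exactly one $z_j$ has the smallest imaginary part. So the integral is $n$ times the integral over the region where this point is $z_1$. The points higher than $z$ form the set $zU$. Integrating over $z_2,\dots,z_n$ first, we find
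\[
\tr T_\Omega^n=\frac n{C_\psi}\int_\Omega\bigl\langle T_{\Omega\cap zU}^{\,n-1}\pi(z)\psi,\pi(z)\psi\bigr\rangle\,d\mu(z).
\]
In view of \eqref{cov}, this proves
\[
\tr f(T_\Omega)=\frac1{C_\psi}\int_\Omega\langle f'(T_{\Omega_z})\psi,\psi\rangle\,d\mu(z)
\]
for polynomials vanishing at $0$. Both sides are linear in $f$ and bounded by $\|f'\|_\infty|\Omega|/C_\psi$. Approximating $f'$ uniformly by polynomials extends the identity to all $f$ in the statement. Finally, $2\pi|\widehat\psi(\xi)|^2=-C_\psi\,\xi\gamma'(\xi)$, so Fubini's theorem gives
\[
\frac{\langle f'(T_U)\psi,\psi\rangle}{C_\psi}
=-\frac1{2\pi}\int_0^\infty\xi\,(f\circ\gamma)'(\xi)\,d\xi
=\frac1{2\pi}\int_0^\infty f(\gamma(\xi))\,d\xi .\qedhere
\]
\end{proof}

\subsection{Two terms for the variance}

With $\E_0$ as in \eqref{E0}, set
\[
\sigma_\psi=\frac1{2\pi}\int_0^\infty\gamma(1-\gamma)\,d\xi,\qquad
b_\psi=\frac2{C_\psi^2}\int_U|W_\psi\psi|^2\,\E_0\,d\mu .
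\]
Both are positive, because $\gamma$ and $W_\psi\psi$ are continuous and $W_\psi\psi(i)=1$. The next result takes the place of \cite[Theorem 1]{ABJ}.

\begin{theorem}\label{thm:var}
Let $\psi$ be admissible. For every bounded $\Omega$,
\begin{equation}\label{exact}
\mathbb{V}[\X(\Omega)]=\sigma_\psi|\Omega|+\frac2{C_\psi^2}\int_U|W_\psi\psi|^2\,\E_\Omega\,d\mu .
\end{equation}
As $R\to1^-$,
\begin{equation}\label{twoterm}
\mathbb{V}[N_R]\sim\frac{4\pi\sigma_\psi}{1-R^2},\qquad
\mathbb{V}[N_R]-\sigma_\psi|D_R|\to b_\psi\in(0,\infty].
\end{equation}
The limit $b_\psi$ is finite if and only if $J(\psi)<\infty$. In particular it is finite if $\int_\R|t||\psi(t)|^2dt<\infty$, and infinite if $\widehat\psi=1_{[1,2]}$.
\end{theorem}

\begin{proof}
The variance is $\tr f(T_\Omega)$ with $f(x)=x-x^2$. Here $f'(T_{\Omega_z})-f'(T_U)=2T_{U\setminus\Omega_z}$, so \eqref{exact} follows from \eqref{trace}, \eqref{cov} and \eqref{tonelli}.

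Take $\Omega=H_\delta$. The functions $\E_\delta/|H_\delta|$ are bounded by $1$ and tend to $0$ pointwise, by Lemma \ref{lem:geo}. Since $|W_\psi\psi|^2$ is integrable, the first part of \eqref{twoterm} follows.

If $J(\psi)<\infty$, then the upper bound in \eqref{Ebounds} and Lemma \ref{lem:reg}(a) give an integrable majorant for $|W_\psi\psi|^2\E_\delta$. Thus $b_\psi<\infty$, and the second part of \eqref{twoterm} holds by dominated convergence. If $J(\psi)=\infty$, then $b_\psi=\infty$ by the lower bound in \eqref{Ebounds}, and we use Fatou's lemma instead. The last sentence is Lemma \ref{lem:reg}(c).
\end{proof}

Formula \eqref{exact} also gives $\mathbb{V}[\X(\Omega)]\ge\sigma_\psi|\Omega|$. So the lower bound in \cite[Theorem 2]{ABJ} needs no additional hypothesis on $\psi$.

\begin{remark}\label{rem:ABJ}
The constant stated in \cite[Theorem 1]{ABJ} is
\[
c_\psi=\frac12\int_{\Cp}|W_\psi\psi(w)|^2\arccos\Bigl(1-2\Bigl|\frac{w-i}{w+i}\Bigr|^2\Bigr)d\mu(w)<\frac\pi2C_\psi .
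\]
Replace $\psi$ by $\psi(\cdot-t)$. This leaves $C_\psi$ and $\sigma_\psi$ unchanged. By \eqref{W}, it turns $W_\psi\psi(u+iv)$ into $W_\psi\psi(u+t(v-1)+iv)$. A change of variables and dominated convergence then give $c_{\psi(\cdot-t)}\to\frac\pi2C_\psi$ as $t\to\infty$. Hence $c_\psi$ cannot be the asymptotic constant for all $\psi$, even after multiplication by a function of $C_\psi$. The proof in \cite{ABJ} treats $\{z:z\cdot w\in D_R\}$ as a disc of radius $R$, but right translations are not isometries. This difficulty does not arise in the rotation invariant setting of \cite{DL}.
\end{remark}

\subsection{Exponential moments and hole probabilities}

Let $\mathbb{S}=\{\theta\in\mathbb{C}:|\operatorname{Im}\theta|<\pi\}$. For $\theta\in\mathbb{S}$ put $\tau=e^\theta-1$. If $0\le x\le1$, then $1+\tau x\notin(-\infty,0]$, so the principal branch defines $f_\theta(x)=\log(1+\tau x)$. The functions
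\[
L_\Omega(\theta)=\tr f_\theta(T_\Omega),\qquad
\Lambda_\psi(\theta)=\frac1{2\pi}\int_0^\infty f_\theta(\gamma(\xi))\,d\xi
\]
are holomorphic in $\mathbb{S}$, and $L_\Omega$ is the branch of $\log\mathbb{E}\,e^{\theta\X(\Omega)}$ that vanishes at $0$. For $A\subset U$ set
\[
Q_A=(I+\tau T_A)^{-1},\qquad
\D_\theta(A)=\frac{\tau}{C_\psi}\langle(Q_A-Q_U)\psi,\psi\rangle .
\]
Proposition \ref{prop:trace} now reads
\begin{equation}\label{rem}
L_\Omega(\theta)-\Lambda_\psi(\theta)|\Omega|=\int_\Omega\D_\theta(\Omega_z)\,d\mu(z).
\end{equation}
We compare $\D_\theta$ with integrals of
\[
F_\theta=|W_\psi\varphi_\theta|^2+|W_\psi\varphi_{\bar\theta}|^2\in L^1(\mu),
\qquad\varphi_\theta=\bigl(I+(e^\theta-1)T_U\bigr)^{-1}\psi .
\]

\begin{lemma}\label{lem:comp}
There is a locally bounded function $c$ on $\mathbb{S}$ such that, for all $A\subset U$,
\[
|\D_\theta(A)|\le c(\theta)\int_{U\setminus A}F_\theta\,d\mu .
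\]
For real $\theta\ne0$ there is $c'(\theta)>0$ such that, for all $A\subset U$,
\[
\D_\theta(A)\ge c'(\theta)\int_{U\setminus A}F_\theta\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $E=T_{U\setminus A}=T_U-T_A$. Using the resolvent identity twice,
\[
Q_A-Q_U=\tau Q_UEQ_U+\tau^2Q_UEQ_AEQ_U .
\]
Since $Q_U\psi=\varphi_\theta$ and $Q_U^*\psi=\varphi_{\bar\theta}$, this gives
\[
\D_\theta(A)=\frac{\tau^2}{C_\psi}\langle ME^{1/2}\varphi_\theta,E^{1/2}\varphi_{\bar\theta}\rangle,
\qquad M=I+\tau E^{1/2}Q_AE^{1/2}.
\]
We have $\|M\|\le1+|\tau|\max_{0\le x\le1}|1+\tau x|^{-1}$, and $\|E^{1/2}f\|^2=C_\psi^{-1}\int_{U\setminus A}|W_\psi f|^2d\mu$. The upper bound follows.

If $\theta>0$, then $M\ge I$. If $\theta<0$, then $-1<\tau<0$ and $Q_A^{-1}\ge I-T_A\ge E$. Hence $\|E^{1/2}Q_AE^{1/2}\|=\|Q_A^{1/2}EQ_A^{1/2}\|\le1$, and $M\ge(1+\tau)I=e^\theta I$. This proves the lower bound.
\end{proof}

The hole probability is governed by the constant
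\[
h_\psi=-\frac1{2\pi}\int_0^\infty\log(1-\gamma(\xi))\,d\xi\in(0,\infty].
\]
The second inequality below is analogous to the geometric mean bounds of Lyons and Steif \cite{LS} for stationary DPPs on $\mathbb{Z}^d$.

\begin{theorem}\label{thm:exp}
Let $\psi$ be admissible. For every bounded $\Omega$ and every $\theta\in\R$,
\begin{equation}\label{lower}
\mathbb{E}\,e^{\theta\X(\Omega)}\ge e^{\Lambda_\psi(\theta)|\Omega|},
\end{equation}
and, if $h_\psi<\infty$,
\begin{equation}\label{holelower}
\mathbb{P}[\X(\Omega)=0]\ge e^{-h_\psi|\Omega|}.
\end{equation}
As $R\to1^-$, whether or not $h_\psi$ is finite,
\begin{equation}\label{first}
\frac{\log\mathbb{E}\,e^{\theta N_R}}{|D_R|}\to\Lambda_\psi(\theta),\qquad
\frac{\log\mathbb{P}[N_R=0]}{|D_R|}\to-h_\psi .
\end{equation}
The variables $N_R/|D_R|$ satisfy a large deviation principle with speed $|D_R|$ and rate function $I_\psi(y)=\sup_{\theta\in\R}(\theta y-\Lambda_\psi(\theta))$.
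\end{theorem}

\begin{proof}
For real $\theta$ the right side of \eqref{rem} is nonnegative by Lemma \ref{lem:comp}, which is \eqref{lower}. As $\theta\to-\infty$, monotone convergence gives $\Lambda_\psi(\theta)\to-h_\psi$, and \eqref{holelower} follows.

By \eqref{rem}, Lemma \ref{lem:comp} and \eqref{tonelli},
\[
\Bigl|\frac{L_{H_\delta}(\theta)}{|H_\delta|}-\Lambda_\psi(\theta)\Bigr|
\le c(\theta)\int_UF_\theta\,\frac{\E_\delta}{|H_\delta|}\,d\mu ,
\]
which tends to $0$ as in the proof of Theorem \ref{thm:var}. This is the first limit in \eqref{first}. Since $\mathbb{P}[N_R=0]\le\mathbb{E}\,e^{\theta N_R}$, the upper limit of $|D_R|^{-1}\log\mathbb{P}[N_R=0]$ is at most $\Lambda_\psi(\theta)$ for every real $\theta$, hence at most $-h_\psi$. Together with \eqref{holelower}, this proves the second limit. As $\Lambda_\psi$ is finite and differentiable on $\R$, the last assertion follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.
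\end{proof}

\subsection{The strong Szeg\H{o} theorem}

We now pass to the limit in \eqref{rem} without dividing by the area. Lemma \ref{lem:reg}(b) is what makes a single condition work for all $\theta$.

\begin{theorem}\label{thm:szego}
Let $\psi$ be admissible.
\begin{enumerate}
\item[(a)] Suppose that $b_\psi<\infty$. Then the integral
\[
\Xi_\psi(\theta)=\int_{H_0}\D_\theta(U\cap z^{-1}H_0)\,d\mu(z)
\]
converges absolutely and is holomorphic in $\mathbb{S}$. As $R\to1^-$,
\[
\log\mathbb{E}\,e^{\theta N_R}=\Lambda_\psi(\theta)|D_R|+\Xi_\psi(\theta)+o(1),
\]
uniformly on compact subsets of $\mathbb{S}$.
\item[(b)] Suppose that $b_\psi=\infty$. Then, for every real $\theta\ne0$,
\[
\log\mathbb{E}\,e^{\theta N_R}-\Lambda_\psi(\theta)|D_R|\to+\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\rho_\delta(\theta)=L_{H_\delta}(\theta)-\Lambda_\psi(\theta)|H_\delta|$. Note that $\varphi_\theta=\Phi_\theta(T_U)\psi$, where $\Phi_\theta(x)=(1+\tau x)^{-1}$. This function has no zeros, and its $C^1$ norm is locally bounded in $\theta$.

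(a) By Theorem \ref{thm:var}, $J(\psi)<\infty$. Parts (a) and (b) of Lemma \ref{lem:reg}, with $\Phi_0=1$, show that
\[
\int_UF_\theta(u+iv)\bigl(\sqrt v+|u|\kappa(v)\bigr)\,d\mu
\]
is locally bounded on $\mathbb{S}$. By Lemma \ref{lem:geo}, the integrals $\int_UF_\theta\E_\delta\,d\mu$ are then locally bounded in $\theta$, uniformly in $\delta$, and
\begin{equation}\label{massconv}
\int_UF_\theta\,\E_\delta\,d\mu\to\int_UF_\theta\,\E_0\,d\mu<\infty .
\end{equation}
Fix $\theta$. For $0\le\delta<1$ put
\[
d_\delta(z)=1_{H_\delta}(z)\,\D_\theta(U\cap z^{-1}H_\delta),\qquad
n_\delta(z)=1_{H_\delta}(z)\int_{U\setminus z^{-1}H_\delta}F_\theta\,d\mu .
\]
Then $\rho_\delta(\theta)=\int d_\delta\,d\mu$ for $\delta>0$ by \eqref{rem}, and $|d_\delta|\le c(\theta)n_\delta$ by Lemma \ref{lem:comp}.

For fixed $z$, the sets $A_\delta=U\cap z^{-1}H_\delta$ increase to $A_0$ as $\delta\to0$. So $T_{A_\delta}\to T_{A_0}$ strongly. The resolvents are uniformly bounded, and hence
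\[
Q_{A_\delta}-Q_{A_0}=\tau Q_{A_\delta}(T_{A_0}-T_{A_\delta})Q_{A_0}\to0
\]
strongly. Thus $d_\delta\to d_0$ pointwise. Also $n_\delta\to n_0$ pointwise, since $F_\theta$ is integrable. By \eqref{tonelli} and \eqref{massconv}, $\int n_\delta\,d\mu\to\int n_0\,d\mu<\infty$. The dominated convergence theorem with varying majorants now shows that $d_0$ is integrable and that
\[
\rho_\delta(\theta)\to\int d_0\,d\mu=\Xi_\psi(\theta).
\]
The holomorphic functions $\rho_\delta$ are locally uniformly bounded, because $|\rho_\delta(\theta)|\le c(\theta)\int_UF_\theta\E_\delta\,d\mu$. By Vitali's theorem the convergence is locally uniform and the limit is holomorphic.

(b) Now $J(\psi)=\infty$. If $J(\varphi_\theta)$ were finite, Lemma \ref{lem:reg}(b) with $\Phi_0=\Phi_\theta$ and $\Phi=1$ would give $J(\psi)<\infty$. So $J(\varphi_\theta)=\infty$, and $\int_UF_\theta\E_0\,d\mu=\infty$ by \eqref{Ebounds}. By \eqref{rem}, Lemma \ref{lem:comp} and \eqref{tonelli},
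\[
\rho_\delta(\theta)\ge c'(\theta)\int_UF_\theta\,\E_\delta\,d\mu ,
\]
and the right side tends to $\infty$ by Fatou's lemma.
\end{proof}

Part (a) is a statement of mod-$\phi$ convergence. It yields precise deviations by a standard argument \cite{FMN,FL}, which we include.

\begin{corollary}\label{cor:dev}
Suppose that $b_\psi<\infty$, and let $R\to1^-$. For every $j\ge1$, the $j$-th cumulant of $N_R$ equals
\[
\Lambda_\psi^{(j)}(0)|D_R|+\Xi_\psi^{(j)}(0)+o(1).
\]
Moreover, uniformly over the integers $k=\Lambda_\psi'(\theta)|D_R|$ with $\theta$ in a fixed compact subset of $\R$,
\[
\mathbb{P}[N_R=k]=\frac{e^{\Xi_\psi(\theta)}}{\sqrt{2\pi\Lambda_\psi''(\theta)|D_R|}}\;
e^{-|D_R|\,I_\psi(k/|D_R|)}\,\bigl(1+o(1)\bigr).
\]
\end{corollary}

\begin{proof}
The first claim follows by differentiating a locally uniform limit of holomorphic functions. For the second, write $L=L_{D_R}$. By Fourier inversion,
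\[
\mathbb{P}[N_R=k]=\frac{e^{L(\theta)-k\theta}}{2\pi}\int_{-\pi}^\pi e^{L(\theta+it)-L(\theta)-ikt}\,dt .
\]
Theorem \ref{thm:szego} gives $L(\theta)-k\theta=-|D_R|I_\psi(k/|D_R|)+\Xi_\psi(\theta)+o(1)$. Put $p_j=\lambda_je^\theta/(1+\tau\lambda_j)$, so that $L''(\theta)=\sum_jp_j(1-p_j)$. The integrand has modulus
\[
\prod_j\bigl(1-2p_j(1-p_j)(1-\cos t)\bigr)^{1/2}\le e^{-(1-\cos t)L''(\theta)} .
\]
Here $L''(\theta)=\Lambda_\psi''(\theta)|D_R|+O(1)$, and
\[
\Lambda_\psi''(\theta)=\frac1{2\pi}\int_0^\infty\frac{e^\theta\gamma(1-\gamma)}{(1+\tau\gamma)^2}\,d\xi>0 .
\]
After the substitution $t=y|D_R|^{-1/2}$, the integrand therefore has a Gaussian majorant. By Theorem \ref{thm:szego} it equals $e^{-\Lambda_\psi''(\theta)y^2/2}+o(1)$, uniformly for bounded $y$ and $\theta$. Integration in $y$ completes the proof.
\end{proof}

\section{The Maass--Landau levels}

\subsection{The second term in closed form}

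For $\alpha>0$ and $n\ge0$ define
\[
\widehat{\psi_n^\alpha}(\xi)=\sqrt{\frac{2^{\alpha+1}n!}{\Gamma(n+\alpha+1)}}\;\xi^{\alpha/2}e^{-\xi}L_n^\alpha(2\xi),\qquad\xi>0,
\]
where $L_n^\alpha$ is the Laguerre polynomial. For fixed $\alpha$ these functions form an orthonormal basis of $H^2(\Cp)$. We recall from \cite{ABJ} that $C_{\psi_n^\alpha}=4\pi/\alpha$. For $\alpha=2(B-n)-1$, the associated ensemble is the DPP of the $n$-th Landau level of the Maass Laplacian with magnetic field $B$. For $\psi=\psi_n^\alpha$, formula \eqref{gamma} becomes
\begin{equation}\label{q}
\gamma(\xi)=\int_{2\xi}^\infty q(x)\,dx,\qquad
q(x)=\frac{\alpha\,n!}{\Gamma(n+\alpha+1)}\,x^{\alpha-1}e^{-x}L_n^\alpha(x)^2 .
\end{equation}
In this case $T_{D_R}$ can be diagonalized, and $\Xi_\psi$ can be evaluated by the Riemann sum method of \cite{FL}. The following estimate is proved in the appendix.

\begin{proposition}\label{prop:eig}
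Let $\psi=\psi_n^\alpha$ and $R^2=e^{-\varepsilon}$. The operator $T_{D_R}$ is diagonal in the basis $(\psi_k^\alpha)_{k\ge0}$, and its eigenvalues $\lambda_k$ satisfy
\[
\lim_{\varepsilon\to0}\sum_{k\ge0}\Bigl|\lambda_k-\gamma\Bigl(\frac\varepsilon2\Bigl(k+\frac{\alpha+1}2\Bigr)\Bigr)\Bigr|=0 .
\]
\end{proposition}

\begin{corollary}
For $\psi=\psi_n^\alpha$ we have $h_\psi<\infty$, $b_\psi=2\pi\sigma_\psi$ and
\[
\Xi_\psi(\theta)=2\pi\Lambda_\psi(\theta)-\frac{\alpha\theta}2 .
\]
In particular, for $j\ge2$ the $j$-th cumulant of $N_R$ is $\Lambda_\psi^{(j)}(0)(|D_R|+2\pi)+o(1)$.
\end{corollary}

\begin{proof}
Since $1-\gamma(\xi)$ is comparable to $\xi^\alpha$ near $0$ and $\gamma$ is integrable, $h_\psi$ is finite.

Fix a real $\theta$ and put $\phi(x)=f_\theta(\gamma(x/2))$. Then $\phi(0)=\theta$, $\phi'\in L^1(0,\infty)$ and $\int_0^\infty\phi=4\pi\Lambda_\psi(\theta)$. Since $f_\theta$ is Lipschitz, Proposition \ref{prop:eig} gives
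\[
L_{D_R}(\theta)=\sum_{k\ge0}\phi\Bigl(\varepsilon\Bigl(k+\frac{\alpha+1}2\Bigr)\Bigr)+o(1).
\]
This is the midpoint sum for $\varepsilon^{-1}\int_{\alpha\varepsilon/2}^\infty\phi$. Integration by parts writes the error as $\int_{\alpha\varepsilon/2}^\infty\phi'(x)\omega(x/\varepsilon)\,dx$, with a fixed periodic sawtooth function $\omega$ of mean zero. It tends to $0$ by the Riemann--Lebesgue lemma for bounded periodic functions. Hence
\[
L_{D_R}(\theta)=\frac{4\pi}\varepsilon\Lambda_\psi(\theta)-\frac{\alpha\theta}2+o(1).
\]
Finally, $|D_R|=4\pi/(e^\varepsilon-1)=4\pi/\varepsilon-2\pi+o(1)$. So Theorem \ref{thm:szego}(b) forces $b_\psi<\infty$, and Theorem \ref{thm:szego}(a) identifies $\Xi_\psi$ on $\R$, hence on $\mathbb{S}$. It remains to use $b_\psi=\Xi_\psi''(0)$ and $\sigma_\psi=\Lambda_\psi''(0)$.
\end{proof}

\subsection{The Bergman space}

For $n=0$ and $\alpha=1$ the ensemble is the Peres--Vir\'ag process, and $\gamma(\xi)=e^{-2\xi}$. Our formulas give
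\[
\sigma_\psi=\frac1{8\pi},\qquad b_\psi=\frac14,\qquad h_\psi=\frac\pi{24}.
\]
These values agree with the exact variance $R^2/(1-R^4)$ and with the hole asymptotics found in \cite{PV}. Theorem \ref{thm:exp} adds that every bounded set $\Omega$, whatever its shape, is free of points with probability at least $e^{-\pi|\Omega|/24}$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:reg}}

(a) By \eqref{slice}, the integral is at most
\begin{multline*}
2\pi\|\Phi\|_\infty^2\int_0^\infty\!\!\int_0^\infty|\widehat\psi(\xi)|^2|\widehat\psi(v\xi)|^2\,d\xi\,\frac{dv}{\sqrt v}\\
=2\pi\|\Phi\|_\infty^2\Bigl(\int_0^\infty|\widehat\psi(\xi)|^2\frac{d\xi}{\sqrt\xi}\Bigr)^2 .
\end{multline*}
The Cauchy--Schwarz inequality bounds this by $C_\psi\|\Phi\|_\infty^2$.

For the other parts we pass to logarithmic frequencies. For a function $G$ on $\R$, let $\Delta_rG=G(\cdot+r)-G$ and
\[
\|G\|_*^2=\|G\|_2^2+\int_0^1\|\Delta_rG\|_2^2\,\frac{dr}{r^2}.
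\]
This is a norm for the Sobolev space $W^{1/2,2}(\R)$. On each interval $I_j=[j,j+1]$, the space $W^{1/2,2}(I_j)$ embeds in $L^p(I_j)$ for $2\le p<\infty$ \cite[Theorem 6.10]{DPV}. Summing over $j$,
\begin{equation}\label{sob}
\|G\|_p^2\le\sum_{j\in\mathbb{Z}}\|G\|_{L^p(I_j)}^2\le c_p\|G\|_*^2 .
\end{equation}

Let $\phi$ belong to $L^1(\R)$ or $L^2(\R)$ and vanish on $(-\infty,0)$. Let $\check\phi$ be its inverse Fourier transform, and let $G(y)=\phi(e^y)$. Plancherel's theorem, applied to the differences $\Delta_r\phi$, shows that $\int|u||\check\phi(u)|^2du$ is a constant multiple of
\[
\iint_{\R^2}\frac{|\phi(\xi)-\phi(\eta)|^2}{|\xi-\eta|^2}\,d\xi\,d\eta
=\iint_{\R^2}\frac{|G(y)-G(y')|^2}{4\sinh^2\frac{y-y'}2}\,dy\,dy'+2\|G\|_2^2 .
\]
Therefore, with absolute constants and with infinite values allowed,
\begin{equation}\label{equiv}
\int_\R|u||\check\phi(u)|^2du\asymp\|G\|_*^2 .
\end{equation}
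Now set
\[
g(y)=\widehat\psi(e^y),\qquad G_t(y)=g(y)\overline{g(y+t)},\qquad m_\Phi(y)=\Phi(\gamma(e^y)).
\]
Admissibility gives $g\in L^2(\R)$. By \eqref{W} and \eqref{equiv}, with $v=e^t$,
\begin{equation}\label{Jlog}
J(\Phi(T_U)\psi)\asymp\int_0^\infty\|m_\Phi G_t\|_*^2\,\kappa(e^t)\,dt .
\end{equation}

(b) We first show that the hypothesis improves the local integrability of $g$. The function $|m_{\Phi_0}|$ is bounded away from $0$, and so is $\kappa(e^t)$ for $0<t<1$. Also $\|G_{-t}\|_4=\|G_t\|_4$. So \eqref{sob} and \eqref{Jlog} give
\[
M_0:=\int_{-1}^1\|G_t\|_4^2\,dt<\infty .
\]
For $y\in I_j$ we have $|g(y)|^2\int_{I_j}|g|^2\le\int_{-1}^1|G_t(y)|^2dt$. Take $L^2(I_j)$ norms. The inequalities of H\"older and Minkowski yield, for every $j$,
\begin{equation}\label{43}
\bigl\||g|^2\bigr\|_{L^{4/3}(I_j)}^2\le\bigl\||g|^2\bigr\|_{L^1(I_j)}\bigl\||g|^2\bigr\|_{L^2(I_j)}\le M_0 .
\end{equation}

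We next deduce that every $m_\Phi$ is a multiplier of $W^{1/2,2}(\R)$. By \eqref{gamma}, $|m_\Phi'|\le2\pi C_\psi^{-1}\|\Phi'\|_\infty|g|^2$. For $0<r<1$, Young's convolution inequality and \eqref{43} give
\[
\|\Delta_rm_\Phi\|_{L^3(I_j)}\le r^{7/12}\|m_\Phi'\|_{L^{4/3}(I_j\cup I_{j+1})}\le c\,r^{7/12}\|\Phi'\|_\infty .
\]
By H\"older's inequality and \eqref{sob},
\[
\|G\,\Delta_rm_\Phi\|_2^2\le\sum_j\|G\|_{L^6(I_j)}^2\|\Delta_rm_\Phi\|_{L^3(I_j)}^2
\le c\,r^{7/6}\|\Phi'\|_\infty^2\|G\|_*^2 .
\]
We have $\Delta_r(m_\Phi G)=m_\Phi(\cdot+r)\Delta_rG+G\,\Delta_rm_\Phi$, and $r^{7/6-2}$ is integrable on $(0,1)$. Hence
\[
\|m_\Phi G\|_*\le c\,\|\Phi\|_{C^1}\|G\|_* .
\]
Apply this with $\Phi/\Phi_0$ in place of $\Phi$ and with $G=m_{\Phi_0}G_t$. Then (b) follows from \eqref{Jlog}.

(c) If $\int|t||\psi(t)|^2dt<\infty$, then $\|g\|_*<\infty$ by \eqref{equiv}, and $g\in L^4$ by \eqref{sob}. The function $\kappa(e^t)=2\log\coth(t/4)$ belongs to $L^2(0,\infty)$. By the Cauchy--Schwarz inequality there is $M_1<\infty$ such that
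\[
\int_0^\infty|g(y\pm t)|^2\kappa(e^t)\,dt\le M_1\qquad\text{for all }y .
\]
Since $\Delta_rG_t(y)=\Delta_rg(y)\,\overline{g(y+r+t)}+g(y)\,\overline{\Delta_rg(y+t)}$, we obtain
\[
\int_0^\infty\|G_t\|_*^2\,\kappa(e^t)\,dt\le4M_1\|g\|_*^2 ,
\]
so $J(\psi)<\infty$. If $\widehat\psi=1_{[1,2]}$ and $0<t<\log2$, then $G_t$ is the indicator of an interval. In that case $\|\Delta_rG_t\|_2^2=2r$ for small $r$, so $\|G_t\|_*=\infty$ and $J(\psi)=\infty$. \qed

\subsection{Proof of Proposition \ref{prop:eig}}

The diagonalization is known (see \cite{AS}), but we need the explicit form of the eigenvalues. Put $\beta=\alpha+1$. For $z=x+is\ne i$, let
\[
p=1+s-ix,\qquad\zeta=\frac{p-2}p=\frac{z-i}{z+i},\qquad\zeta'=\frac{p-2s}p .
\]
Then $|\zeta'|=|\zeta|$, $4s/|p|^2=1-|\zeta|^2$ and $4s/(p^2\zeta\zeta')=1-|\zeta|^{-2}$. For small $X$ and $Y$, the generating function $\sum_kL_k^\alpha(t)X^k=(1-X)^{-\beta}e^{-tX/(1-X)}$ gives
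\begin{multline*}
\sum_{k,n}X^kY^n\int_0^\infty\xi^\alpha e^{-p\xi}L_k^\alpha(2\xi)L_n^\alpha(2s\xi)\,d\xi\\
=\Gamma(\beta)\,p^{-\beta}\bigl[(1-\zeta X)(1-\zeta'Y)-4sp^{-2}XY\bigr]^{-\beta}.
\end{multline*}
Expand in powers of $4sp^{-2}XY$, compare coefficients and use \eqref{W}. Up to a unimodular factor independent of $k$, the value $W_{\psi_n^\alpha}\psi_k^\alpha(z)$ equals
\[
\sqrt{\frac{(\beta)_k(\beta)_n}{k!\,n!}}\;(1-|\zeta|^2)^{\beta/2}\,\zeta^k|\zeta|^n\;
{}_2F_1\bigl(-n,-k;\beta;1-|\zeta|^{-2}\bigr).
\]
The disc $D_R$ is $\{|\zeta|<R\}$, and in the variable $\zeta$ the measure $\mu$ has density $4(1-|\zeta|^2)^{-2}$. So these functions are orthogonal on $D_R$ for different $k$. Thus $T_{D_R}$ is diagonal, with
\[
\lambda_k=\alpha\frac{(\beta)_k(\beta)_n}{k!\,n!}\int_0^{R^2}t^{k+n}(1-t)^{\alpha-1}\,{}_2F_1(-n,-k;\beta;1-t^{-1})^2\,dt .
\]
Put $K=k+\beta/2$ and substitute $t=e^{-x/K}$. Then $\lambda_k=\int_{K\varepsilon}^\infty q_K(x)\,dx$, where
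\begin{align*}
q_K(x)&=\frac{\Gamma(k+\beta)}{k!\,K^\alpha}\cdot\frac{\alpha(\beta)_n}{\Gamma(\beta)\,n!}\;x^{\alpha-1}e^{-x}\,S(x,x/K),\\
S(x,y)&=\Bigl(\frac{\sinh(y/2)}{y/2}\Bigr)^{\alpha-1}P(x,y)^2,\\
P(x,y)&=e^{-ny/2}\,{}_2F_1\Bigl(-n,\frac\beta2-\frac xy;\beta;1-e^y\Bigr).
\end{align*}
The function $P$ is a polynomial of degree $n$ in $x$, whose coefficients are entire functions of $y$ of exponential type. We have $P(x,0)=n!\,L_n^\alpha(x)/(\beta)_n$. Pfaff's transformation
\[
{}_2F_1(-n,b;\beta;t)=(1-t)^n\,{}_2F_1\bigl(-n,\beta-b;\beta;t/(t-1)\bigr)
\]
shows that $P$ is even in $y$. So $S$ is even in $y$, and Taylor's formula gives
\[
|S(x,y)-S(x,0)|\le c\,y^2e^{cy}(1+x)^{2n},\qquad x,y\ge0,
\]
with $c$ depending only on $n$ and $\alpha$. By Stirling's series,
\[
\frac{\Gamma(k+\beta)}{k!}=\frac{\Gamma(K+\beta/2)}{\Gamma(K+1-\beta/2)}=K^\alpha\bigl(1+O(K^{-2})\bigr).
\]
Hence $\|q_K-q\|_{L^1(0,\infty)}=O(K^{-2})$ as $k\to\infty$, with $q$ as in \eqref{q}. It follows that $|\lambda_k-\gamma(K\varepsilon/2)|=O(K^{-2})$, uniformly in $\varepsilon$. For fixed $k$, both $\lambda_k$ and $\gamma(K\varepsilon/2)$ tend to $1$ as $\varepsilon\to0$. Dominated convergence finishes the proof. \qed

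\begin{thebibliography}{99}

\bibitem{ABJ} L. D. Abreu, P. Balazs, S. Jak\v{s}i\'c, \emph{The affine ensemble: determinantal point processes associated with the $ax+b$ group}, J. Math. Soc. Japan 75 (2023), 469--483.

\bibitem{AS} L. D. Abreu, M. Speckbacher, \emph{Donoho--Logan large sieve principles for the wavelet transform}, arXiv:2210.13056.

\bibitem{AFH} Q. Ai, X. Fang, S. Hou, \emph{Hardy--Szeg\H{o} point processes: large deviations and strong Szeg\H{o} asymptotics}, arXiv:2608.17509.

\bibitem{BB} M. Bj\"orklund, M. Byl\'ehn, \emph{Hyperuniformity of random measures on Euclidean and hyperbolic spaces}, Math. Ann. 394 (2026), Article 46.

\bibitem{DFN} F. De Mari, H. G. Feichtinger, K. Nowak, \emph{Uniform eigenvalue estimates for time-frequency localization operators}, J. London Math. Soc. (2) 65 (2002), 720--732.

\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

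\bibitem{DL} N. Demni, P. Lazag, \emph{The hyperbolic-type point process}, J. Math. Soc. Japan 71 (2019), 1137--1152.

\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci, \emph{Hitchhiker's guide to the fractional Sobolev spaces}, Bull. Sci. Math. 136 (2012), 521--573.

\bibitem{FL} M. Fenzl, G. Lambert, \emph{Precise deviations for disk counting statistics of invariant determinantal processes}, Int. Math. Res. Not. (2022); arXiv:2003.07776.

\bibitem{FMN} V. F\'eray, P.-L. M\'eliot, A. Nikeghbali, \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}, Springer, 2016.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.

\bibitem{Hutnik} O. Hutn\'{\i}k, \emph{Wavelets from Laguerre polynomials and Toeplitz-type operators}, arXiv:1102.3707.

\bibitem{Ibr} I. A. Ibragimov, \emph{A theorem of Gabor Szeg\H{o}}, Mat. Zametki 3 (1968), 693--702.

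\bibitem{Kac} M. Kac, \emph{Toeplitz matrices, translation kernels and a related problem in probability theory}, Duke Math. J. 21 (1954), 501--509.

\bibitem{Lazag} P. Lazag, \emph{Number variance for homogeneous determinantal processes on hyperbolic spaces}, arXiv:2503.19197.

\bibitem{LS} R. Lyons, J. E. Steif, \emph{Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination}, Duke Math. J. 120 (2003), 515--575.

\bibitem{Nowak} K. Nowak, \emph{Some eigenvalue estimates for wavelet related Toeplitz operators}, Colloq. Math. 65 (1993), 149--156.

\bibitem{PV} Y. Peres, B. Vir\'ag, \emph{Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process}, Acta Math. 194 (2005), 1--35.

\bibitem{Schroth} F. Schroth, \emph{Eigenvalue accumulation for operator convolutions on locally compact groups}, arXiv:2603.08141.

\bibitem{Spitzer} F. Spitzer, \emph{A combinatorial lemma and its application to probability theory}, Trans. Amer. Math. Soc. 82 (1956), 323--339.

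\end{thebibliography}

\end{document}
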